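# Hiding the Quadrature Nodes: Objective Perturbation for Nonsmooth Losses Without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation (OP) needs a smooth loss, and the recent algorithm C-OP supplies one by convolution. Convolutions are typically computed by quadrature, but a quadrature of a kinked function still has kinks. We ask how many quadrature nodes privacy requires. If the nodes are public, no finite number is enough. If each record draws its own nodes in secret, two are enough. Replace each loss by $\frac12[f(\theta+\mu k)+f(\theta-\mu k)]$, with a single kernel draw $k$. Then OP satisfies pure differential privacy for every convex Lipschitz loss, although the objective remains nonsmooth. We determine the worst-case privacy parameter exactly, and it equals that of the exact convolution. With Gaussian noise, finitely many secret nodes give the privacy of the Gaussian mechanism up to second-order terms, again for every convex Lipschitz loss. For losses with an $\ell_1$ structure, this yields the optimal rate under the margin assumption of C-OP, without its restriction on the number of rows.

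## 1 Introduction

Objective perturbation makes convex empirical risk minimization differentially private (DP) by adding one random linear term and passing the result to a solver (Chaudhuri et al., 2011; Kifer et al., 2012). Its analysis changes variables from the noise to the minimizer, and so calls for a bounded Hessian. With a kinked loss, the minimizer lands exactly on some record's kink with positive probability, which exposes that record (Chaudhuri & Sarwate, 2009).

The algorithm C-OP (Anonymous, n.d.) removes the kinks by convolution. Its authors write the smoothed loss in the mirrored form

$$f_\mu(\theta)=\mathbb E_k\Big[\tfrac12 f(\theta+\mu k)+\tfrac12 f(\theta-\mu k)\Big],\tag{1}$$

and use this form to show that, for $\ell_1$ losses, the approximation error decays exponentially away from the kinks. Their privacy argument concerns the exact integral. That integral has a closed form only in special cases, and their implementation evaluates it on a finite grid (their Appendix B.7.2). A finite average of shifted kinks is still nonsmooth. *How many nodes does a quadrature of (1) need for OP to remain private?*

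The answer depends on who knows the nodes. Public nodes fail at every resolution, whereas one secret draw of the integrand in (1) succeeds. The reason is a second symmetry of that integrand: **up to the factor $\mu^2$, its Hessian in $\theta$ equals its Hessian in $k$.** The unbounded Jacobian that obstructs the usual proof is therefore also the Jacobian of a change of variables in $k$. It disappears when $k$ is integrated out.

**Our contributions.** Let $L$ be the Lipschitz constant, $\sigma$ the noise scale and $\Lambda$ the regularization strength.

- Every finite public quadrature forces $\delta\gtrsim L/(L+\sigma+\Lambda\mu)$, whatever $\varepsilon$ is (Theorem 3.1).
- One secret pair of nodes per record gives pure DP with $\varepsilon=L\sqrt{\sigma^{-2}+(\Lambda\mu)^{-2}}$ for all convex Lipschitz losses. This value is sharp, both for our algorithm and for the exact convolution (Theorem 4.2).
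- With finitely many secret nodes, Gaussian noise of scale $O(L\sqrt{\ln(1/\delta)}/\varepsilon)$ suffices in every dimension and rank (Theorem 4.4). For an $\ell_1$ loss, one pair per row is enough, and the optimal rate follows for any number of rows (Theorem 4.5).

**Related works.** Existing dimension-free analyses of Gaussian OP treat smooth generalized linear losses (Redberg et al., 2023; Agarwal et al., 2023; Watkins & Arora, 2026). For general smooth losses, the bound of Redberg et al. (2023, Theorem E.1) grows with the dimension. Quadratic perturbations also assume smoothness and a rank bound (Cortild & Cartis, 2026). Neel et al. (2020) allow nonsmooth losses, but need a discrete domain or additional output noise. We know of no earlier guarantee for OP that releases the exact minimizer over $\mathbb R^d$ when the kinks depend on the data.

Several of our ingredients are classical. Mirrored draws are antithetic variates (Hammersley & Morton, 1956). Jitter has been used for quantiles of counts (Machado & Santos Silva, 2005) and to improve the accuracy of private quantiles (Lalanne et al., 2023). Fukuchi et al. (2017) realize OP for quadratic losses by perturbing records. Our Gaussian analysis uses Lindeberg's replacement method, together with the cancellation between the linear and trace terms of a nonlinear Gaussian change of variables (Ramer, 1974).

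## 2 Preliminaries

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in B]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in B]+\delta$ for all Borel sets $B$, whenever $\mathcal D'$ arises from $\mathcal D$ by adding or removing one record.

Replacing a record then costs $(2\varepsilon,(1+e^\varepsilon)\delta)$. All tuning parameters are public and are the same on neighboring datasets.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\xi$ for a standard Gaussian vector in $\mathbb R^d$. For utility statements, the records $z_1,\dots,z_n$ are i.i.d., and the finite function $F(\theta)=\mathbb E f(\theta;z)$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. The excess risk of an output $\hat\theta$ is $\mathcal R=\mathbb EF(\hat\theta)-F(\theta^*)$.

**Assumption 2.2 (Losses split into components).** For each record $z$, we have $f=h+\sum_{j=1}^Jf_j$, where all terms are convex on $\mathbb R^d$ and the following hold.

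1. **(Components)** All subgradients of $f_j$ lie in a compact convex set $K_j=-K_j$, which may depend on $z$. Put $V_j=\operatorname{span}K_j$.
2. **(Smooth part)** The gradient $\nabla h$ is Lipschitz, and $\|\nabla^2h\|_F\le\beta$ almost everywhere.
3. **(Lipschitz bound)** $\|\nabla h(\theta)+\sum_ju_j\|\le L$ for all $\theta$ and all $u_j\in K_j$.
4. **(Width)** With $s_j(x)=\max_{u\in K_j}\langle u,x\rangle$ and $w_j^2=\mathbb E s_j(\xi)^2$, we have $\sum_jw_j^2\le W^2$.

By symmetry of the $K_j$, item 3 also gives $\|\sum_ju_j\|\le L$. Every convex $L$-Lipschitz loss satisfies the assumption with $h=0$ and $J=1$. Splitting a loss further reduces $W$, which matters only for Gaussian noise.

## 3 The Algorithm

We call the algorithm dithered objective perturbation.

> **Algorithm 1 (D-OP).**
> **Input:** records $z_1,\dots,z_n$; parameters $\sigma,\Lambda,\mu>0$; a noise density $\nu$ and a kernel $\kappa$.
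>
> 1. Independently for each record $i$ and component $j$, draw $k_{ij}\sim\kappa$ on $V_j(z_i)$.
> 2. Set $\tilde f_i(\theta)=h(\theta;z_i)+\frac12\sum_j\big[f_j(\theta+\mu k_{ij};z_i)+f_j(\theta-\mu k_{ij};z_i)\big]$.
> 3. Draw $b\sim\nu$ on $\mathbb R^d$.
> 4. **Return** only $\hat\theta=\arg\min_\theta\ \sum_i\tilde f_i(\theta)+\frac\Lambda2\|\theta\|^2-\langle b,\theta\rangle$.

The *exponential version* takes $\nu(b)\propto e^{-\|b\|/\sigma}$ and $\kappa(k)\propto e^{-\|k\|}$. The *Gaussian version* takes $\nu=\mathcal N(0,\sigma^2I)$ and $\kappa=\mathcal N(0,I)$. By the *exact convolution* we mean the same algorithm with $\tilde f$ replaced by $f_\mu=\mathbb E_k\tilde f$.

For the absolute value, step 2 reads

$$\tfrac12|r+\mu k|+\tfrac12|r-\mu k|=\max\{|r|,\mu|k|\}.\tag{2}$$

Median regression thus becomes support vector regression in which each record has its own secret tube width. For any piecewise linear loss, step 4 is a convex quadratic program.

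### 3.1 Why the nodes must be secret

A *public rule* consists of finitely many nodes $v_l\in\mathbb R$ and weights $p_l\ge0$ that sum to one. It replaces $f(\theta)$ by $\sum_lp_lf(\theta+\mu v_l)$. The rule may be fixed, or drawn independently of $b$ and of the data and then published. We normalize it by $\mathbb E\sum_lp_l|v_l|\le1$.

**Theorem 3.1 (Public nodes fail).** *Let $d=1$, and let the admissible losses be $0$ and $L|\theta-y|$ for $y\in\mathbb R$. Suppose $b$ has a density and $\Pr[|b|\le\sigma]\ge\frac12$. If OP with a public rule is $(\varepsilon,\delta)$-DP for some finite $\varepsilon$, then*

$$\delta\ge\frac{L}{4(L+\sigma+2\Lambda\mu)}.$$

The number of nodes does not appear. Refining the rule makes each kink less likely to catch the minimizer, but creates proportionally more kinks. In the useful regime, $\sigma$ and $\Lambda\mu$ are of order $L/\varepsilon$ up to logarithms, so $\delta$ is nearly as large as $\varepsilon$.

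### 3.2 Preliminary results

Using a single draw costs nothing in the usual risk bound, because the draw can be regarded as part of the record. Let $F_\mu=\mathbb E_zf_\mu$.

**Lemma 3.2 (Risk).** *With $\Lambda=\sqrt{4nL^2+\mathbb E\|b\|^2}/R$, both D-OP and the exact convolution satisfy*

$$\mathcal R\le\frac{2LR}{\sqrt n}+\frac{R\sqrt{\mathbb E\|b\|^2}}{n}+\big[F_\mu(\theta^*)-F(\theta^*)\big].$$

The idea of charging the approximation error only at $\theta^*$ comes from Anonymous (n.d., Lemma 3.3). The remaining issue is privacy.

## 4 Privacy from Symmetry and Optimal Rates

### 4.1 Use the mirror symmetry to remove the Jacobian

Fix $\theta$ and a smooth convex function $g$ whose gradients lie in a subspace $V$. Let $\Pi$ be the orthogonal projection onto $V$. For $k\in V$, define

$$u(k)=\tfrac12\big[\nabla g(\theta+\mu k)+\nabla g(\theta-\mu k)\big],\qquad v(k)=\tfrac12\big[\nabla g(\theta+\mu k)-\nabla g(\theta-\mu k)\big],$$

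$$H(k)=\tfrac12\big[\nabla^2g(\theta+\mu k)+\nabla^2g(\theta-\mu k)\big].$$

Thus $u$ and $H$ are the gradient and Hessian in $\theta$ of the mirrored pair.

**Lemma 4.1 (Exchange of Jacobians).** *For every positive definite matrix $M$, the map $T(k)=k+\mu^{-1}\Pi Mv(k)$ is a diffeomorphism of $V$, and $\det DT(k)=\det(I+MH(k))$.*

The determinant $\det(I+MH)$ is the curvature term in the privacy loss of OP. It blows up as $g$ approaches a kinked function. The lemma trades it for a displacement of $k$, whose size depends only on the Lipschitz constant.

**Theorem 4.2 (Two secret nodes suffice).** *Let the losses be convex and $L$-Lipschitz, and take $h=0$ and $J=1$.*

1. *The exponential version of D-OP is $(\varepsilon_*,0)$-DP, where*
$$\varepsilon_*=L\sqrt{\frac1{\sigma^2}+\frac1{\Lambda^2\mu^2}}.$$
2. *If $\dim V_1\le1$ for every record, it is $(L/\min\{\sigma,\Lambda\mu\},0)$-DP.*
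3. *Both bounds also hold for the exact convolution. For neither algorithm can $\varepsilon_*$ be lowered uniformly over dimensions and losses.*

Part 2 covers the hinge and quantile losses. Once $\Lambda\mu\ge\sigma$, it gives $\varepsilon=L/\sigma$, a value that linear losses already attain. The kinks then use none of the privacy budget.

### 4.2 Gaussian noise

Gaussian log-densities are not Lipschitz, so the same argument would lose a factor of $\sqrt d$. We instead use Lemma 4.1 to compare D-OP with the exact convolution. The quantity $\Xi_\psi$ below is the likelihood ratio caused by adding $\psi$ to the objective, apart from a small quadratic factor.

**Lemma 4.3 (Secret quadrature is a second-order error).** *Suppose the terms in Assumption 2.2 are smooth with bounded Hessians, and the kernel is Gaussian. Fix $\theta,x\in\mathbb R^d$ and $0\prec M\preceq I/\Lambda$. Put*

$$\Xi_\psi=e^{-\langle x,\nabla\psi(\theta)\rangle/\sigma^2}\det\big(I+M\nabla^2\psi(\theta)\big).$$

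*Then*

$$\Big|\ln\mathbb E_k\Xi_{\tilde f}-\ln\Xi_{f_\mu}\Big|\le\frac12\sum_j\Big(\frac{s_j(x)}{\sigma^2}+\frac{3w_j}{\Lambda\mu}\Big)^2.$$

**Theorem 4.4 (Gaussian privacy).** *Suppose Assumption 2.2 holds. Let $0<\delta\le\frac12$, $\ell=\ln(5/\delta)$ and $\eta=L\sqrt{2\ell}/\sigma$. If*

$$\Lambda\ge2\sigma\sqrt{2\ell}\,\Big(\frac1\mu+\frac\beta L\Big)\qquad\text{and}\qquad\eta+3\eta^2+\frac{3W^2}{\sigma^2}\le\varepsilon\le1,$$

*then the Gaussian version of D-OP is $(\varepsilon,\delta)$-DP. In particular, for $\varepsilon\le1$ it suffices that*

$$\sigma=\frac{3L\sqrt{2\ell}}\varepsilon,\qquad\Lambda\ge\frac{12\ell}\varepsilon\Big(\frac L\mu+\beta\Big),\qquad W^2\le\frac{2L^2\ell}\varepsilon.\tag{3}$$

The leading term $\eta$ is the textbook calibration of the Gaussian mechanism, with $5$ in place of $1.25$. The number of nodes enters only through $W$.

### 4.3 Special cases and optimal rates

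The width condition in (3) can always be met with finitely many nodes. The entries below are verified in Appendix B.6.

| Loss | Components | Valid $W^2$ | Secret pairs per record |
|---|---|---|---|
| $\Vert A\theta-y\Vert_1+h(\theta)$ | the rows of $A$ | $L^2$ | one per row |
| maximum of $N$ affine functions | the whole loss | $4L^2\ln(2N)$ | one, if $2N\le(5/\delta)^{1/(2\varepsilon)}$ |
| any convex $L$-Lipschitz loss depending on $m\le d$ linear forms | $J$ copies of $f/J$ | $mL^2/J$ | $\lceil\varepsilon m/(2\ell)\rceil$ |

The first line contains the model of C-OP. When $A$ has $m$ rows, C-OP sets $\Lambda=2(m+1)(L/\mu+\beta)/\varepsilon$ in our notation. Its rate then requires $n\varepsilon^2+d\ln(1/\delta)\gtrsim m^2$, and its authors describe the restriction to small $m$ as inherent to OP. In (3), the factor $m+1$ is replaced by $6\ell$.

**Theorem 4.5 (Optimal rate for any number of rows).** *Let $f=\|A\theta-y\|_1+h$ satisfy Assumption 2.2, with the rows $A_j$ as components, $K_j=[-A_j,A_j]$ and $\|A_j\|\le\bar A$. Let $\varepsilon\le1$ and $\delta\le\frac12$. Suppose that, for some $\rho>0$,*

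$$\Pr\Big[\min_j|\langle A_j,\theta^*\rangle-y_j|<\rho\Big]\le\frac1{24n},\qquad\sqrt{n\varepsilon^2+d\ell}\ge12\ell R\max\Big\{\frac\beta L,\ \frac{\bar A\sqrt{2\ln(24n)}}\rho\Big\}.$$

*Choose $\sigma$ as in (3), $\Lambda$ as in Lemma 3.2, and $\mu=24\ell L/(\varepsilon\Lambda)$. Then the Gaussian version of D-OP is $(\varepsilon,\delta)$-DP, and*

$$\mathcal R\le LR\Big(\frac2{\sqrt n}+\frac{6\sqrt{d\ln(5/\delta)}}{n\varepsilon}\Big).$$

This is the optimal rate of private stochastic convex optimization (Bassily et al., 2019). Assumption 4.4 of Anonymous (n.d.) bounds the probability above by $e^{-1/\rho^2}$ for all $\rho\le\tau$. It therefore implies our margin condition with $\rho=\min\{\tau,1/\sqrt{\ln(24n)}\}$.

### 4.4 Compare to output perturbation

Shifting the entire objective by one common draw $\mu k$ would be output perturbation, and all of that noise would reach the output. D-OP behaves differently. On a quadratic, a mirrored pair only adds a constant. On a piecewise linear loss, it changes nothing near $\theta$ unless the segment between $\theta-\mu k$ and $\theta+\mu k$ meets a kink. If no such segment around the unsmoothed OP solution meets a kink, D-OP returns that solution exactly.

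## 5 Conclusion

**Limitations.** D-OP inherits the approximation error of convolution, so Theorem 4.5 keeps a margin condition. Noisy gradient methods and the regularized exponential mechanism need no such condition (Bassily et al., 2020; Gopi et al., 2022). Our results concern exact minimizers, and we report no experiments. For arbitrary high-rank losses, our Gaussian guarantee uses about $\varepsilon m/\ln(1/\delta)$ pairs. We do not know whether one pair always suffices in that setting, as it does under pure DP.

OP does not need a smooth objective, provided that each record's kinks are displaced by secret noise. A fine public quadrature approximates the convolution well and loses its privacy. Two secret nodes approximate it crudely and have exactly its worst-case pure privacy.

## References

Agarwal, N., Kale, S., Singh, K., Thakurta, A. Differentially private and lazy online convex optimization. *COLT*, 2023.

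Anonymous. Exploiting hidden symmetry to improve objective perturbation for DP linear learners with a nonsmooth L1-norm. Manuscript, n.d.

Bassily, R., Feldman, V., Talwar, K., Thakurta, A. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

Bassily, R., Feldman, V., Guzmán, C., Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Boucheron, S., Lugosi, G., Massart, P. *Concentration Inequalities*. Oxford, 2013.

Bousquet, O., Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Chaudhuri, K., Sarwate, A. Privacy constraints in regularized convex optimization. arXiv:0907.1413, 2009.

Chaudhuri, K., Monteleoni, C., Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 2011.

Cortild, D., Cartis, C. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.

Fukuchi, K., Tran, Q. K., Sakuma, J. Differentially private empirical risk minimization with input perturbation. *Discovery Science*, 2017.

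Gopi, S., Lee, Y. T., Liu, D. Private convex optimization via exponential mechanism. *COLT*, 2022.

Hammersley, J., Morton, K. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.

Kifer, D., Smith, A., Thakurta, A. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.

Lalanne, C., Gastaud, C., Grislain, N., Garivier, A., Gribonval, R. Private quantiles estimation in the presence of atoms. *Information and Inference*, 2023.

Machado, J., Santos Silva, J. Quantiles for counts. *JASA*, 2005.

Neel, S., Roth, A., Vietri, G., Wu, S. Oracle efficient private non-convex optimization. *ICML*, 2020.

Ramer, R. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

Redberg, R., Koskela, A., Wang, Y.-X. Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*, 2023.

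Watkins, A., Arora, R. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Take a dataset of zero losses, and add one record with loss $L|\theta-y|$. Merge equal nodes. The kinks of the new objective are $\theta_l=y-\mu v_l$.

The subdifferential of the quadrature at $\theta_l$ is an interval $I_l\subseteq[-L,L]$. It has length $2Lp_l$ and does not depend on $y$. The output equals $\theta_l$ if and only if $b-\Lambda\theta_l\in I_l$, that is,

$$y\in\mu v_l+(b-I_l)/\Lambda.$$

Draw $y$ uniformly from $[-Y,Y]$, where $Y=2\mu+(\sigma+L)/\Lambda$. When $|b|\le\sigma$ and $|v_l|\le2$, the displayed interval lies in $[-Y,Y]$ and has probability $Lp_l/(\Lambda Y)$. By Markov's inequality, the nodes with $|v_l|\le2$ have expected total weight at least $\frac12$. The events $\{\hat\theta=\theta_l\}$ are disjoint. Hence, for some fixed $y$,

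$$\Pr\big[\hat\theta=y-\mu v_l\text{ for some }l\big]\ge\frac L{4\Lambda Y}.$$

This event is observable, because the nodes are public. Without the added record, the output $b/\Lambda$ has a density and is independent of the nodes, so the event has probability zero. Thus $\delta\ge L/(4\Lambda Y)$. ∎

### A.2 Proof of Lemma 3.2

The records, together with their nodes, are i.i.d., and each $\tilde f_i$ is convex and $L$-Lipschitz. Fix $b$. Replacing one record and its nodes changes a $\Lambda$-strongly convex objective by a $2L$-Lipschitz function. It therefore moves $\hat\theta$ by at most $2L/\Lambda$. Exchanging record $i$ with an independent copy, as in Bousquet & Elisseeff (2002), gives

$$\mathbb EF_\mu(\hat\theta)\le\mathbb E\,\frac1n\sum_i\tilde f_i(\hat\theta)+\frac{2L^2}\Lambda.$$

By optimality of $\hat\theta$ and the inequality $\frac\Lambda2\|\theta\|^2-\langle b,\theta\rangle\ge-\|b\|^2/(2\Lambda)$,

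$$\sum_i\tilde f_i(\hat\theta)\le\sum_i\tilde f_i(\theta^*)+\frac{\Lambda R^2}2-\langle b,\theta^*\rangle+\frac{\|b\|^2}{2\Lambda}.$$

Convexity gives $F\le F_\mu$, and $\mathbb Eb=0$. Therefore

$$\mathcal R\le\frac{4nL^2+\mathbb E\|b\|^2}{2n\Lambda}+\frac{\Lambda R^2}{2n}+F_\mu(\theta^*)-F(\theta^*).$$

Substituting $\Lambda$ proves the claim. The same argument applies with $f_\mu$ in place of $\tilde f$. ∎

## B Proofs for Section 4

### B.1 Reduction to a likelihood ratio

We first reduce to smooth losses, following the successive approximation idea of Kifer et al. (2012). Convolve every $h$ and $f_j$ with a smooth probability density supported in a ball of radius $r$. The resulting functions are smooth, have bounded Hessians, and satisfy Assumption 2.2 with the same sets and constants.

Fix $b$ and the nodes. As $r\to0$, the objectives converge uniformly and remain $\Lambda$-strongly convex, so their minimizers converge. Differential privacy is equivalent to

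$$\mathbb E\varphi(\mathcal A(\mathcal D))\le e^\varepsilon\,\mathbb E\varphi(\mathcal A(\mathcal D'))+\delta\quad\text{for all continuous }\varphi:\mathbb R^d\to[0,1],$$

and this inequality passes to the limit. None of our bounds depends on $r$. We may therefore assume that all terms are smooth with bounded Hessians.

Let $\mathcal D'=\mathcal D\cup\{z\}$, and let $\tilde f$ be the dithered loss of $z$. It suffices to prove privacy conditionally on the nodes of $\mathcal D$. Put

$$G=\sum_{i\in\mathcal D}\tilde f_i+\frac\Lambda2\|\cdot\|^2,\qquad x=\nabla G(\theta),\qquad M=\nabla^2G(\theta)^{-1}\preceq I/\Lambda.$$

Let $Q$ and $P$ be the output laws on $\mathcal D$ and $\mathcal D'$.

The gradient of a $C^2$ strongly convex function is a diffeomorphism. So whenever $G+\psi$ is $C^2$ and strongly convex, the minimizer of $G+\psi-\langle b,\cdot\rangle$ has a density $\Psi_\psi$ with respect to $Q$, and

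$$\Psi_\psi(\theta)=\frac{\nu(x+\nabla\psi(\theta))}{\nu(x)}\det\big(I+M\nabla^2\psi(\theta)\big),\qquad\mathbb E_Q\Psi_\psi=1.\tag{4}$$

The nodes of $z$ are not released. Hence $\Psi:=dP/dQ=\mathbb E_k\Psi_{\tilde f}$.

### B.2 Proof of Lemma 4.1

The operator $M_V=\Pi M|_V$ is positive definite on $V$. The map $M_V^{-1}T$ is the gradient on $V$ of

$$k\mapsto\tfrac12\langle k,M_V^{-1}k\rangle+\frac{g(\theta+\mu k)+g(\theta-\mu k)}{2\mu^2}.$$

This function is smooth and strongly convex, so $T$ is a diffeomorphism of $V$.

Differentiating $v$ gives $Dv=\mu H$. Hence $DT=I+\Pi MH$ on $V$. Since $H=H\Pi$, the operator $I+\Pi MH$ is the identity on $V^\perp$. Sylvester's identity now gives

$$\det DT=\det(I+\Pi MH)=\det(I+MH\Pi)=\det(I+MH).\qquad∎$$

### B.3 Proof of Theorem 4.2

**Upper bounds for D-OP.** Fix $\theta$, and apply Lemma 4.1 with $g=f$. By (4),

$$\Psi(\theta)=\int_V\frac{\nu(x+u(k))}{\nu(x)}\cdot\frac{\kappa(k)}{\kappa(T(k))}\cdot\kappa(T(k))\det DT(k)\,dk.$$

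The measure $\kappa(T(k))\det DT(k)\,dk$ has total mass one. Moreover, $\|T(k)-k\|\le\|v(k)\|/(\Lambda\mu)$. So the logarithm of the product of the two ratios has absolute value at most

$$\frac{\|u(k)\|}\sigma+\frac{\|v(k)\|}{\Lambda\mu}.\tag{5}$$

The parallelogram law gives

$$\|u\|^2+\|v\|^2=\tfrac12\|\nabla f(\theta+\mu k)\|^2+\tfrac12\|\nabla f(\theta-\mu k)\|^2\le L^2.$$

By Cauchy–Schwarz, (5) is at most $\varepsilon_*$. Thus $|\ln\Psi|\le\varepsilon_*$ everywhere, which proves part 1.

If $\dim V\le1$, then $\|u\|+\|v\|=\max\{\|u+v\|,\|u-v\|\}\le L$. This proves part 2.

**Upper bounds for the exact convolution.** We have $\nabla f_\mu=\mathbb Eu$ and $\nabla^2f_\mu=\mathbb EH$. Integration by parts against $\kappa$ gives

$$\operatorname{tr}\mathbb EH=\mu^{-1}\mathbb E\operatorname{div}v=\mu^{-1}\mathbb E\big\langle v,k/\|k\|\big\rangle\le\mu^{-1}\mathbb E\|v\|.$$

Also $0\le\ln\det(I+M\,\mathbb EH)\le\operatorname{tr}(\mathbb EH)/\Lambda$. Hence $|\ln\Psi_{f_\mu}|$ is at most the expectation of (5), and both bounds follow.

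**Sharpness.** Choose $a,c>0$ with $a^2+c^2=L^2$ and $a/\sigma+c/(\Lambda\mu)=\varepsilon_*$. Let $\mathcal D$ consist of zero losses, and add the $L$-Lipschitz loss

$$f(\theta)=a\theta_1+c\sqrt{1+\theta_2^2+\dots+\theta_d^2},\qquad V=\mathbb R^d.$$

At $\theta=-(a/\Lambda)e_1$, we have $x=-ae_1$, $M=I/\Lambda$, and $u(k)=ae_1$ for every $k$. The noise ratio in (4) is thus $e^{a/\sigma}$ for both algorithms.

The positive semidefinite matrix $H(k)$ has $d-2$ eigenvalues of size at least $c/(1+\mu\|k\|)$. Since $\mathbb E\|k\|=d$, Jensen's inequality gives

$$\mathbb E\ln\det(I+H/\Lambda)\ge(d-2)\ln\Big(1+\frac c{\Lambda(1+\mu d)}\Big)\xrightarrow[d\to\infty]{}\frac c{\Lambda\mu}.$$

By concavity, both $\ln\mathbb E\det(I+H/\Lambda)$ and $\ln\det(I+\mathbb EH/\Lambda)$ are at least the left-hand side. So both log-likelihood ratios tend to $\varepsilon_*$ at this point. They are continuous in $\theta$, which rules out any smaller uniform bound. ∎

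### B.4 Proof of Lemma 4.3

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): if $\varphi$ is $C$-Lipschitz, then

$$\mathbb Ee^{t\varphi(\xi)}\le e^{t\,\mathbb E\varphi(\xi)+t^2C^2/2}\qquad\text{for all }t.\tag{6}$$

**Step 1: replace one component at a time.** For $j=1,\dots,J$ in turn, we replace the $j$-th mirrored pair by its expectation. At stage $j$, condition on the nodes of the later components. Let $\psi$ be the sum of all terms other than the $j$-th. It is convex, so

$$M'=\big(M^{-1}+\nabla^2\psi(\theta)\big)^{-1}\preceq I/\Lambda.$$

Define $u,v,H$ from $g=f_j$, and put

$$Y=-\frac{\langle x,u\rangle}{\sigma^2},\qquad D=\det(I+M'H)\ge1,\qquad a=\frac{s_j(x)}{\sigma^2},\qquad c=\frac{w_j}{\Lambda\mu}.$$

Since $K_j$ is convex and symmetric, both $u$ and $v$ lie in $K_j$. In particular, $|Y|\le a$. We may assume $c>0$, since otherwise $f_j$ is constant.

Before the replacement, the conditional expectation of $\Xi$ is $\Xi_\psi\,\mathbb E[e^YD]$. After it, the value is $\Xi_\psi\,e^{\mathbb EY}\det(I+M'\mathbb EH)$. It therefore suffices to prove

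$$\big|\ln\mathbb E[e^YD]-\mathbb EY-\ln\det(I+M'\mathbb EH)\big|\le\tfrac12(a+3c)^2.\tag{7}$$

Indeed, this bound does not depend on the conditioned nodes. It survives averaging over them, and can then be summed over $j$.

**Step 2: bound the expected determinant.** Let $\Phi(t)=\mathbb E\det(I+tM'H)$. For $t>0$, apply Lemma 4.1 with the matrix $tM'$, and write $k'=T(k)$. For the Gaussian kernel,

$$\frac{\kappa(k)}{\kappa(k')}\le e^{\langle k',\,k'-k\rangle}=e^{t\langle M'k',v\rangle/\mu}\le e^{t\,s_j(M'k')/\mu}.$$

Changing variables gives $\Phi(t)\le\mathbb E_{k'\sim\kappa}\,e^{t\,s_j(M'k')/\mu}$.

The vector $M'k'$ is a centered Gaussian with covariance at most $\Lambda^{-2}I$. Adding an independent Gaussian and applying Jensen's inequality gives

$$\mathbb Es_j(M'k')\le\mathbb Es_j(\xi)/\Lambda\le w_j/\Lambda.$$

Every $u_0\in K_j$ has $\|u_0\|^2=\mathbb E\langle u_0,\xi\rangle^2\le w_j^2$. So the map $k'\mapsto s_j(M'k')$ is $(w_j/\Lambda)$-Lipschitz. By (6),

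$$\Phi(t)\le e^{tc+t^2c^2/2}\qquad(t\ge0).\tag{8}$$

**Step 3: compare the determinants.** The function $\Phi$ is a polynomial with nonnegative coefficients, and $\Phi(0)=1$. Its linear coefficient is $\chi=\operatorname{tr}(M'\mathbb EH)$. Letting $t\downarrow0$ in (8) shows that $\chi\le c$.

If $c\le1$, comparing the coefficients of degree at least two gives

$$\Phi(1)-1-\chi\le c^2\big(\Phi(1/c)-1\big)\le(e^{3/2}-1)c^2\le3.5c^2.$$

If $c>1$, then (8) gives $\ln\Phi(1)\le1.5c^2$. In both cases,

$$\chi-c^2/2\le\ln(1+\chi)\le\ln\Phi(1)\le\chi+3.5c^2.$$

We also have $\ln(1+\chi)\le\ln\det(I+M'\mathbb EH)\le\chi$. Therefore

$$\big|\ln\Phi(1)-\ln\det(I+M'\mathbb EH)\big|\le4c^2.\tag{9}$$

**Step 4: restore the exponential factor.** Define the tilted expectation $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,D]/\Phi(1)$. Since $D\ge1$, the total variation distance between the tilted and original laws is at most

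$$1-1/\Phi(1)\le\min\{1,\ln\Phi(1)\}\le1.5c.$$

Hence $|\tilde{\mathbb E}Y-\mathbb EY|\le3ac$. Jensen's inequality and Hoeffding's lemma give

$$0\le\ln\tilde{\mathbb E}e^Y-\tilde{\mathbb E}Y\le a^2/2.$$

Finally, $\ln\mathbb E[e^YD]=\ln\Phi(1)+\ln\tilde{\mathbb E}e^Y$. Together with (9), these estimates bound the left side of (7) by $a^2/2+3ac+4c^2\le\frac12(a+3c)^2$. ∎

### B.5 Proof of Theorem 4.4

We work in the setting of Appendix B.1. Put

$$\alpha=\frac L\sigma,\qquad\omega=\frac W\sigma,\qquad\gamma=\frac{L/\mu+\beta}\Lambda,\qquad t=\frac{\sqrt{2\ell}}\alpha.$$

Since $\ell>2$ and $\eta\le1$, the hypotheses give

$$\alpha\le\eta/2,\qquad t\ge1,\qquad t\gamma\le\tfrac12,\qquad\gamma\le\alpha,\qquad\Lambda\mu\ge4\sigma.$$

**Step 1: the first-order term.** Let $g=\sum_jf_j$, which is $L$-Lipschitz. Each $f_j$ is constant along $V_j^\perp$. Hence $f_\mu=h+g_\mu$, where $g_\mu(\theta)=\mathbb Eg(\theta+\mu\xi)$. Gaussian integration by parts gives

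$$\nabla^2g_\mu=\mu^{-1}\mathbb E\big[\nabla g(\theta+\mu\xi)\,\xi^\top\big].$$

The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, yields $\|\nabla^2g_\mu\|_F\le L/\mu$. So $\|\nabla^2f_\mu\|_F\le\Lambda\gamma$, and the eigenvalues $\lambda_i\ge0$ of $M^{1/2}\nabla^2f_\mu M^{1/2}$ satisfy $\sum_i\lambda_i^2\le\gamma^2$.

Define

$$S(\theta)=-\frac{\langle x,\nabla f_\mu(\theta)\rangle}{\sigma^2}+\sum_i\lambda_i.$$

Then $S-\gamma^2/2\le\ln\Xi_{f_\mu}\le S$.

Both functions $G\pm tf_\mu$ are $(\Lambda/2)$-strongly convex, so (4) applies to them. Using $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, we obtain

$$1=\mathbb E_Q\Psi_{\pm tf_\mu}\ge e^{-t^2\alpha^2/2-t^2\gamma^2}\,\mathbb E_Qe^{\pm tS}.$$

Since $t^2\alpha^2/2=\ell$ and $t\eta=2\ell$, it follows that

$$\mathbb E_Qe^{t(\pm S-\eta)}\le e^{1/4-\ell}.\tag{10}$$

**Step 2: the remainder.** The function $s(x)=(\sum_js_j(x)^2)^{1/2}$ is a seminorm. It satisfies $s(x)\le\sum_js_j(x)\le L\|x\|$ and $\mathbb Es(\xi)\le W$. By (6) and Chernoff's bound,

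$$\Pr\big[s(b)/\sigma^2>\omega+\eta\big]\le e^{-\ell}.$$

Under $Q$ we have $x=b$. Under $P$ we have $x=b-\nabla\tilde f(\hat\theta)$, so $s(x)\le s(b)+L^2$. Thus the set

$$\mathcal E=\{\theta:\ s(x)/\sigma^2\le\omega+\eta+\alpha^2\}$$

has probability at least $1-e^{-\ell}$ under both laws.

On $\mathcal E$, Lemma 4.3 and Minkowski's inequality give

$$\big|\ln\mathbb E_k\Xi_{\tilde f}-\ln\Xi_{f_\mu}\big|\le\frac12\Big(\omega+\eta+\alpha^2+\frac{3W}{\Lambda\mu}\Big)^2\le\frac12\Big(\frac54\eta+\frac74\omega\Big)^2\le\frac52(\eta^2+\omega^2).$$

Since $\|\nabla\tilde f\|\le L$, formula (4) gives $e^{-\alpha^2/2}\,\mathbb E_k\Xi_{\tilde f}\le\Psi\le\mathbb E_k\Xi_{\tilde f}$. Also $(\alpha^2+\gamma^2)/2\le\eta^2/4$. Combining these bounds,

$$|\ln\Psi-S|\le3(\eta^2+\omega^2)\le\varepsilon-\eta\qquad\text{on }\mathcal E.\tag{11}$$

**Step 3: the two directions.** Let $B$ be a Borel set. On $\mathcal E$, the inequality $\Psi<e^{-\varepsilon}$ forces $S<-\eta$. By (10),

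$$Q(B)\le e^\varepsilon P(B)+Q(\mathcal E^c)+Q(S<-\eta)\le e^\varepsilon P(B)+(1+e^{1/4})e^{-\ell}.$$

On $\mathcal E$, the inequality $\Psi>e^\varepsilon$ forces $S>\eta$. In that case (11) gives $\Psi\le e^\varepsilon e^{S-\eta}\le e\cdot e^{t(S-\eta)}$. By (10) again,

$$P(B)\le e^\varepsilon Q(B)+P(\mathcal E^c)+e\,\mathbb E_Qe^{t(S-\eta)}\le e^\varepsilon Q(B)+(1+e^{5/4})e^{-\ell}.$$

Both additive terms are below $5e^{-\ell}=\delta$.

Under (3), each of $\eta$, $3\eta^2$ and $3W^2/\sigma^2$ is at most $\varepsilon/3$, and the two conditions on $\Lambda$ coincide. ∎

### B.6 Widths in Section 4.3

For the $\ell_1$ loss, $K_j=[-A_j,A_j]$ gives $w_j=\|A_j\|$. With independent uniform signs $\zeta_j$,

$$\sum_j\|A_j\|^2=\mathbb E\Big\|\sum_j\zeta_jA_j\Big\|^2\le L^2.$$

For a maximum of affine functions with slopes $a_p$ of norm at most $L$, take $K_1=\operatorname{conv}\{\pm a_p\}$. Jensen's inequality gives

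$$w_1^2\le4L^2\ln\sum_{p=1}^N\mathbb Ee^{\langle a_p,\xi\rangle^2/(4L^2)}\le4L^2\ln(\sqrt2N).$$

For a general loss, let each $K_j$ be the ball of radius $L/J$ in the span of the $m$ linear forms. Then $w_j^2\le mL^2/J^2$. ∎

### B.7 Proof of Theorem 4.5

Let $\Gamma=\sqrt{n\varepsilon^2+d\ell}$. Since $\mathbb E\|b\|^2=d\sigma^2$,

$$\Lambda=\frac L{R\varepsilon}\sqrt{4n\varepsilon^2+18d\ell}\ge\frac{2L\Gamma}{R\varepsilon},\qquad\mu\le\frac{12\ell R}\Gamma.$$

The hypothesis on $\Gamma$ gives $\Lambda\ge24\ell\beta/\varepsilon$. By the choice of $\mu$, we also have $\Lambda=24\ell L/(\varepsilon\mu)$. So (3) holds with $W=L$, and privacy follows from Theorem 4.4.

For the approximation error, put $r_j=\langle A_j,\theta^*\rangle-y_j$, and discard any zero rows. As in Lemma 4.3 of Anonymous (n.d.), identity (2) gives

$$f_\mu(\theta^*)-f(\theta^*)=\sum_j\mathbb E\big(\mu\|A_j\||\xi_1|-|r_j|\big)_+\le\mu\sqrt{2/\pi}\sum_j\|A_j\|\,e^{-r_j^2/(2\mu^2\bar A^2)}.$$

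We bound the factors separately:

$$\sqrt{2/\pi}\sum_j\|A_j\|=\mathbb E\|A\xi\|_1\le L\sqrt d,\qquad\mu\sqrt d\le12R\sqrt\ell,\qquad\mu\bar A\le\frac\rho{\sqrt{2\ln(24n)}}.$$

Splitting the expectation over $z$ according to whether $\min_j|r_j|<\rho$ yields

$$F_\mu(\theta^*)-F(\theta^*)\le12LR\sqrt\ell\,\Big(\frac1{24n}+\frac1{24n}\Big)\le\frac{LR\sqrt{d\ell}}{n\varepsilon}.$$

The noise term in Lemma 3.2 equals $3\sqrt2\,LR\sqrt{d\ell}/(n\varepsilon)$. Since $3\sqrt2+1<6$, the theorem follows. ∎
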